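# A Short Proof of the Cumulant Criterion for Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Shalvi and Weinstein. Let the input to a linear time-invariant filter be i.i.d., real or complex, with finite non-zero variance and a non-zero cumulant of some order above two. If the filter preserves the variance, it cannot increase the magnitude of that cumulant, and it preserves the magnitude only when it is a delay combined with a phase shift. The proof adds up rescaled copies of one Taylor expansion. A single elementary inequality controls the remainder, gives the bound, and settles the case of equality. The simplification concerns the theorem in its full generality, where the filter may be infinite and not absolutely summable. For finite filters the proof reduces to the familiar additivity argument.

## I. Introduction

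In blind deconvolution, an unobserved sequence $a_i$ of independent identically distributed (i.i.d.) symbols passes through an unknown channel and then through an adjustable equalizer. If $s_l$ is the combined response, the output is

$$z_i=\sum_l s_l\,a_{i-l}. \tag{1}$$

The task is to tell, from the statistics of $z_i$, whether the input has been recovered up to a delay and a phase.

Benveniste, Goursat and Ruget [1] showed that, for non-Gaussian inputs, it is enough to match the distribution of $z_i$ to that of $a_i$. Granger [2] and Donoho [3] used the decrease of standardized cumulants under linear combination, the latter as a basis for deconvolution. Cheng [4] and Cadzow [5] developed this approach further.

Shalvi and Weinstein showed that matching the variance and one non-zero higher cumulant is necessary and sufficient. They treated order four in [6] and all orders in Theorem 1 of [7], which is our subject. Their proof expresses the output cumulant as the input cumulant times a power sum of the $s_l$, and then bounds the power sum. The first step expands a cumulant of order $r$ into an $r$-fold sum by multilinearity and removes the off-diagonal terms by independence.

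The theorem allows infinite filters, whereas multilinearity is stated in [7] for finite sums. The shorter textbook argument, by additivity and homogeneity of cumulants, also concerns finite sums. There are two standard ways to complete these arguments:

- Write cumulants as polynomials in moments, and prove that (1) converges in $r$-th mean. For filters that are not absolutely summable, such as $s_l\propto 1/l$ for $l\ge1$, this calls for a moment inequality such as that of Marcinkiewicz and Zygmund [8].
- Differentiate the series of log-characteristic functions $r$ times, after bounding the derivatives of each order uniformly. This series is the classical tool for infinite linear forms; see Marcinkiewicz [9] and Laha and Lukacs [10].

In this paper we use the same series, but read off its Taylor coefficients directly. The inequality that bounds the power sum, which is needed in any case, also bounds the sum of the Taylor remainders. Thus the proof needs no multilinearity, moment–cumulant formula, moment inequality or termwise differentiation.

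The ingredients are classical, and we claim only their arrangement. The power-sum identity and its bound appear in [7], and the addition of Taylor remainders is borrowed from the characteristic-function proof of the central limit theorem [11]. We claim no gain over the textbook argument for finite filters. For infinite filters our comparison is with [7] and the two routes above, and we cannot exclude that so short an arrangement has been used before.

## II. Mathematical Preliminaries

Let $x$ be a real or complex random variable with finite variance $\operatorname{var}(x)=E|x-Ex|^2$. Its characteristic function is

$$\Phi_x(w)=E\,e^{j(wx+w^*x^*)},\qquad w\in\mathbb C,\quad j=\sqrt{-1}.$$

Cumulants are the Taylor coefficients of $\ln\Phi_x$ at the origin. That is, $x$ has cumulants up to order $r$ if, as $w\to0$,

$$\Phi_x(w)=\exp\{P_x(w)+o(|w|^r)\},\qquad 
P_x(w)=\sum_{1\le m+n\le r}\kappa_{mn}(x)\,\frac{(jw)^m(jw^*)^n}{m!\,n!}. \tag{2}$$

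The coefficients are unique, since near the origin the exponent is the principal logarithm of $\Phi_x$.

By Taylor's theorem, (2) holds whenever $\Phi_x$ is $r$ times differentiable at the origin as a function of two real variables, and in particular whenever $E|x|^r<\infty$. In that case

$$\kappa_{mn}(x)=(-j)^{m+n}\,\frac{\partial^{m+n}\ln\Phi_x}{\partial w^m\,\partial w^{*n}}\bigg|_{w=0},$$

which is the quantity written $\operatorname{cum}(x:m;\,x^*:n)$ in [7].

We have $\kappa_{10}(x)=Ex$, $\kappa_{01}(x)=Ex^*$ and $\kappa_{11}(x)=\operatorname{var}(x)$. Adding a constant to $x$ changes only the linear terms in (2). For real $x$, the ordinary cumulant of order $p$ is $\kappa_{p0}(x)$.

## III. Derivation of the Criterion

We make the following assumptions:

(i) The $a_i$ are real or complex i.i.d. random variables with $0<\operatorname{var}(a_i)<\infty$.

(ii) For some non-negative integers $p,q$ with $r=p+q>2$, the $a_i$ have cumulants up to order $r$, and $\kappa_{pq}(a_i)\neq0$.

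(iii) The sequence $s_l$ is deterministic, real or complex, and finite or infinite. The series (1) converges in mean square. (Convergence in probability is enough; see Comment 1.)

We write $a$ and $z$ for $a_i$ and $z_i$, whose distributions do not depend on $i$.

**Theorem 1 (complex case).** *Assume (i)–(iii). If $\operatorname{var}(z)=\operatorname{var}(a)$, then $z$ has cumulants up to order $r$, and*

$$|\kappa_{pq}(z)|\le|\kappa_{pq}(a)|. \tag{3}$$

*Equality holds if and only if $s_l=e^{j\phi}\delta_{l-k}$ for some integer $k$ and real $\phi$.*

**Proof:** Subtracting means, we may assume $Ea=0$. The terms of (1) are then orthogonal, so the variance condition reads $\sum_l|s_l|^2=1$. Hence $\mu=\max_l|s_l|$ is attained, $\mu\le1$, and

$$\sum_l|s_l|^d\le\mu^{d-2}\le1\qquad(d\ge2). \tag{4}$$

Near the origin write $\Phi_a=\exp\{P_a+R\}$, as in (2). Given $\varepsilon>0$, we have $|R(w)|\le\varepsilon|w|^r$ on a small disc about the origin. If $w$ lies in this disc then so does every $s_lw$, and (4) gives $\sum_l|R(s_lw)|\le\varepsilon|w|^r$. Therefore, by independence,

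$$\Phi_z(w)=\prod_l\Phi_a(s_lw)=\exp\Big\{\sum_lP_a(s_lw)+o(|w|^r)\Big\}. \tag{5}$$

Since $P_a$ has no terms of degree below two, (4) shows that the last sum converges coefficient by coefficient to a polynomial. Thus (5) is the expansion (2) for $z$, and the coefficient of $w^pw^{*q}$ gives

$$\kappa_{pq}(z)=\kappa_{pq}(a)\sum_l s_l^p\,s_l^{*q}. \tag{6}$$

By (4) the sum in (6) has magnitude at most $\mu^{r-2}\le1$, which proves (3). Equality forces $\mu=1$, so that one tap has magnitude one and all the others vanish. Conversely, for such a filter the sum in (6) has magnitude one. Q.E.D.

The equalization conditions and the real case in [7] follow at once.

**Corollary 1.1.** *Assume (i)–(iii). Then $z_i=e^{j\phi}a_{i-k}$ with probability one, for some integer $k$ and real $\phi$, if and only if*

$$\operatorname{var}(z)=\operatorname{var}(a)\quad\text{and}\quad|\kappa_{pq}(z)|=|\kappa_{pq}(a)|.$$

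*In that case, $\kappa_{pq}(z)=\kappa_{pq}(a)$ if and only if $(p-q)\phi$ is an integer multiple of $2\pi$.*

**Proof:** The two conditions are sufficient by Theorem 1. If $z_i=e^{j\phi}a_{i-k}$, then the variances agree and $\Phi_z(w)=\Phi_a(e^{j\phi}w)$. Hence $\kappa_{pq}(z)=e^{j(p-q)\phi}\kappa_{pq}(a)$, which gives the remaining assertions. Q.E.D.

**Theorem 2 (real case).** *Assume (i)–(iii), with $a_i$ and $s_l$ real and $q=0$. If $\operatorname{var}(z)=\operatorname{var}(a)$, then*

$$\kappa_{p0}(z)/\kappa_{p0}(a)\le1.$$

*Equality holds if and only if $s_l=\rho\,\delta_{l-k}$ for some integer $k$, where $\rho=1$ for odd $p$ and $\rho=\pm1$ for even $p$.*

**Proof:** The ratio is real. By Theorem 1 its magnitude is less than one unless $s_l=\rho\,\delta_{l-k}$ with $\rho=\pm1$. In that case it equals $\rho^p$ by (6). Q.E.D.

The two comments below are not used in the proofs. They show that our conventions lose no generality.

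**Comment 1 (mode of convergence):** No mode of convergence for (1) is specified in [7]. Suppose only that the partial sums $u_N=\sum_{|l|\le N}s_la_{i-l}$ converge in probability to a variable $z$ of finite variance. Since $z-u_N$ is independent of $u_N$,

$$\operatorname{var}(a)\sum_{|l|\le N}|s_l|^2=\operatorname{var}(u_N)\le\operatorname{var}(z).$$

Hence $\sum_l|s_l|^2<\infty$, and $u_N-Eu_N$ converges in mean square. The constants $Eu_N$ must then converge too, so (iii) holds.

**Comment 2 (cumulants as derivatives):** By the uniqueness of (2), Theorem 1 applies to cumulants defined through derivatives or through moments, whenever these exist. Moreover, under its hypotheses, if $\Phi_a$ is $r$ times differentiable at the origin then so is $\Phi_z$.

This supplementary fact follows by the classical route. Take $Ea=0$ and put $\Psi=\ln\Phi_a$. On a small disc, the derivatives of $w\mapsto\Psi(s_lw)$ of orders $0,\dots,r-1$ are bounded by $C|s_l|^2$, with $C$ independent of $l$. For orders two and above this is the chain rule, and for orders zero and one we also use $\Psi(w)=O(|w|^2)$ and $\nabla\Psi(w)=O(|w|)$. So $\ln\Phi_z(w)=\sum_l\Psi(s_lw)$ may be differentiated $r-1$ times term by term. Each derivative of order $m+n=r-1$ has the form $\sum_ls_l^ms_l^{*n}G(s_lw)$, where $G$ is differentiable at the origin. For small $w$, the first-order Taylor remainders of its terms add up to at most $\varepsilon|w|\sum_l|s_l|^r\le\varepsilon|w|$. Hence it too is differentiable at the origin.
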